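\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{On Random Sampling Matrices and Vectors of Low R\'enyi Entropy}
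\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The null entropy and low entropy isometry properties of Andersson and Str\"omberg are defined through the R\'enyi entropy of order $1/2$. We determine how many rows a random sampling matrix needs, in the worst case, when the order is $p/2$ with $1\le p<2$. The bounds are sharp up to constants that are uniform as $p\to1$, and the two properties turn out to have different thresholds. For fixed $p>1$ and entropy level $s\le N/\operatorname{polylog}N$, the null entropy property costs no logarithmic factor, and random sampling is of optimal order among all matrices. In this range we also find the exact constant. Random rows of any Hadamard matrix, or of the Fourier matrix, have a phase transition at $m=\gamma_q^2N^{2/q}(s^{1-p/2}-1)^{2/p}$, where $1/p+1/q=1$ and $\gamma_q$ is the $L^q$-norm of a real, respectively complex, standard Gaussian variable.
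\end{abstract}

\section{Introduction}
Since the work of Cand\`es and Tao \cite{CT} it has been known that random rows of a bounded orthonormal system are almost as good as Gaussian measurements for uniform sparse recovery. The loss is a power of a logarithm. It was reduced in \cite{RV,CGV,HR,BDJR} and most recently in \cite{BIK}, where a single factor $\ln s$ remains. By \cite{BLLMR} that factor cannot be removed for the Walsh matrix.

Andersson and Str\"omberg \cite{AS} proved a theorem of this kind, with explicit constants, for all vectors whose \emph{$\ell^1$-entropy} $\|x\|_1^2/\|x\|_2^2$ is at most $s$. Their terminology can be taken literally. The logarithm of this ratio is the R\'enyi entropy of order $1/2$ of the distribution $|x_i|^2/\|x\|_2^2$, just as the logarithm of the sparsity is its entropy of order $0$. We ask what becomes of their theorem at higher orders. Is the logarithmic loss still there? Is it as hard to keep vectors of low entropy out of the kernel as to preserve their length? And what is the true constant?

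Section \ref{sec:cmp} summarizes the answers and relates them to the literature. Definitions are given in section \ref{sec:prel} and tools in section \ref{sec:lem}. The order of the number of rows is found in section \ref{sec:main} and the exact constant in section \ref{sec:const}. The appendix proves that the bounds of section \ref{sec:main} cannot be improved.

\section{Comparison with earlier results}\label{sec:cmp}
Let $1\le p<2$ and $1/p+1/q=1$. A vector $x\in\C^N$ has $\ell^p$-entropy at most $s$ if $\|x\|_p\le s^{1/p-1/2}\|x\|_2$. Throughout the paper $1\le s\le N$ and
\begin{equation}\label{eq:not}
U=\ln(\e N/s),\qquad L=s(N/s)^{2/q},\qquad G=\min(q,U)\,L .
\end{equation}
For $p=1$, Burstein, Iosevich and Krause \cite{BIK} show that $m\gtrsim sU\ln(2s)$ random rows of a flat unitary matrix give low entropy isometry. For $p>1$ the best estimate on the kernel that we know of is due to Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann. It holds for subspaces of general $L^p$-spaces, and in our setting it reads as follows.

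\begin{theorem}[\cite{GMPT}, Proposition 1 and its proof]
Let $1<p<2$ and let $A$ consist of $m\ge2$ random rows of an $N\times N$ Hadamard or Fourier matrix. With probability at least $1/2$,
\[
\|x\|_2\le Cq^{5/2}N^{1/q}\sqrt{\frac{\ln m}{m}}\,\|x\|_p\quad\text{for all }x\in\ker A.
\]
\end{theorem}

Thus $m/\ln m\gtrsim q^5L$ gives the null entropy property. Isometry on such cones, with further logarithms, is also covered by \cite{JL} and \cite{ORS}. We show in theorems \ref{thm:main} and \ref{thm:low} that, for $p\le p_0<2$ and $s\ge8$, the numbers of rows needed by the worst uniformly bounded system are
\begin{equation}\label{eq:answer}
m_{\mathrm{null}}\asymp G+sU\ln s,\qquad m_{\mathrm{iso}}\asymp G\,\frac{\ln N}{U}+sU\ln s .
\end{equation}
Every matrix, random or not, needs $cG$ rows. The extra logarithm in $m_{\mathrm{null}}$ therefore sits in an additive term which does not depend on $p$, and which is soon negligible. When $s\le N/(\ln N)^{B(p)}$ we find the threshold itself (theorem \ref{thm:const}). For real Hadamard matrices it is the number of rows that Gordon's theorem \cite{Go} requires of a Gaussian matrix. For instance the constant is $\sqrt3$ when $p=4/3$.

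Agreement with Gaussian thresholds is known for matrices with independent entries \cite{OT}. For subsampled transforms it has been observed \cite{DT} and recently established \cite{Pr} for the basis pursuit transition. Our statement is of a different kind, being uniform over a non-convex cone that contains all $s$-sparse vectors. Its analogue for $p=1$ is false by \cite{BLLMR}.

Several ingredients come from elsewhere. The approximation scheme of section \ref{sec:sweep}, in which one relative entropy pays for the corrections at all amplitudes, is a version of the entropic descent of \cite{BIK}; see also \cite{BIK2}. For bounded $s$, the upper isometry estimate is essentially Bourgain's $\Lambda(q)$ theorem \cite{Bo}. For fixed $p$ it is close to Talagrand's restriction theorem \cite{Ta}, so what we add to that estimate is uniformity in $p$ and sharpness.

Two steps are new as far as we know. The first is to describe the small coordinates of a vector only on the level sets produced by its large coordinates, where a correction can be recorded at constant cost. This removes the logarithm. The second is a Gaussian comparison, carried out one level set at a time, that holds for all sparse vectors at once. This gives the constant.

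\section{Preliminaries}\label{sec:prel}
We write $[N]=\{1,\dots,N\}$ and let $\be_i$ be the standard basis vectors. Besides \eqref{eq:not} we use
\[
\beta=2/q\in[0,1),\qquad \rho=s^{1/p-1/2}=s^{(1-\beta)/2},\qquad b=\beta U .
\]
Then $L=N^\beta\rho^2$ and, with absolute constants,
\begin{equation}\label{eq:G}
G\asymp sU\frac{\e^{b}}{1+b}\ge sU .
\end{equation}
The constants $c,C$ are absolute unless we say otherwise, and $C_\eta$ depends only on $\eta$.

\subsection{Entropy of higher order}
\begin{definition}
The \emph{$\ell^p$-entropy} of $x\neq0$ is $\Ent_p(x)=(\|x\|_p/\|x\|_2)^{2p/(2-p)}$.
\end{definition}
This is the exponential of the R\'enyi entropy of order $p/2$; similar measures of sparsity are used in \cite{Lo}. H\"older's inequality gives $\Ent_p(x)\le\Ent_1(x)\le\|x\|_0$.

\begin{definition}
For $A\in\C^{m\times N}$, let $\mu_-$ and $\mu_+$ be the minimum and maximum of $\|Ax\|_2/\sqrt m$ over unit vectors with $\Ent_p(x)\le s$. We say that $A$ has the \emph{null entropy property} if $\mu_->0$, and that $A/\sqrt m$ has the \emph{low entropy isometry property} with constant $\delta$ if $1-\delta\le\mu_-^2\le\mu_+^2\le1+\delta$.
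\end{definition}

Let $x$ be a unit vector with $\Ent_p(x)\le s$, that is $\|x\|_p\le\rho$. For real $k\ge s$, let $x^{[k]}$ retain only the coordinates of modulus greater than $\rho k^{-1/p}$. There are at most $k$ of them. From H\"older's inequality and $\|y\|_2^2\le\|y\|_\infty^{2-p}\|y\|_p^p$ we get
\begin{equation}\label{eq:cut}
\|x^{[k]}\|_1^2\le s(k/s)^\beta,\qquad \|x-x^{[k]}\|_2^2\le(s/k)^{1-\beta}.
\end{equation}

\subsection{Random sampling matrices}
\begin{definition}
A \emph{random sampling matrix} with bound $K\ge1$ is a matrix $A\in\C^{m\times N}$ with independent rows $X_j$ such that $\|X_j\|_\infty\le K$ and $\E\|Ax\|_2^2=m\|x\|_2^2$ for all $x$.
\end{definition}
This is a little more general than in \cite{AS}, since isotropy is required only on average. The main examples, with $K=1$, come from a matrix $H$ which is either a real $N\times N$ Hadamard matrix or the Fourier matrix $(\e^{2\pi\ii jk/N})_{j,k=0}^{N-1}$. We say that $A$ is \emph{sampled from $H$} if its rows are drawn from those of $H$ uniformly and independently, hence with replacement. The Walsh matrix is the Hadamard matrix $((-1)^{j\cdot k})_{j,k\in\F_2^n}$.

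\section{Preparatory lemmas and inequalities}\label{sec:lem}
We begin with two standard facts, which are needed only in section \ref{sec:const}.

\begin{proposition}[\cite{BLM}, Theorem 6.10]\label{prop:conc}
If $\xi$ has independent coordinates in $[0,1]$ and $\Psi$ is convex and $1$-Lipschitz for the Euclidean norm, then $P(\Psi(\xi)>\E\Psi(\xi)+y)\le\e^{-y^2/2}$ for $y>0$.
\end{proposition}

\begin{proposition}\label{prop:clt}
Let $Y$ be a sum of independent centred vectors of length at most $\eps$ in $\R^n$, $n\le4$, with $\E|Y|^2\le4$. If $Y'$ is a centred Gaussian vector and $\psi$ is $1$-Lipschitz, then
\[
|\E\psi(Y)-\E\psi(Y')|\le C\big(\eps^{1/3}+\|\Cov Y-\Cov Y'\|^{1/2}\big).
\]
\end{proposition}
\begin{proof}
Smoothing $\psi$ at scale $\eps^{1/3}$ changes it by $O(\eps^{1/3})$ and makes its third derivatives $O(\eps^{-2/3})$. Lindeberg's replacement of the summands by Gaussian ones then costs $O(\eps\cdot\eps^{-2/3})$. The two Gaussian vectors are compared using $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$.
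\end{proof}

Let $V=\{\pm\be_i,\pm\ii\be_i:i\in[N]\}$, and let $\pi^0$ be the uniform distribution on $V$. For probability vectors on $V$ write $\KL(w\|\pi)=\sum_vw_v\ln(w_v/\pi_v)$, and define
\[
\B(a,d)=\Big\{a\sum_{v\in V}w_vv:\ w\text{ a probability vector},\ \KL(w\|\pi^0)\le d\Big\}.
\]

\begin{lemma}\label{lem:B}
Let $\|y\|_2\le1$. If $\|y\|_1^2\le k$, then $y\in\B(2\sqrt k,\ln4N)$, and also $y\in\B(2\sqrt k,CU)$ when $k\ge s$. If $\|y\|_p\le\rho$, then $y\in\B(2\sqrt L,C\min(q,U))$.
\end{lemma}
\begin{proof}
Take $a\ge2\|y\|_1$. Let $aw'$ list the positive and negative parts of the real and imaginary parts of $y$, and put $w=w'+(1-\|w'\|_1)\pi^0$. Then $y=a\sum w_vv$, and always $\KL(w\|\pi^0)\le\ln4N$. For $r>1$ with conjugate exponent $r'$, Jensen's inequality gives
\[
\KL(w\|\pi^0)\le r'\ln\big((4N)^{1/r'}\|w\|_r\big)\le r'\ln\big(1+2(4N)^{1/r'}\|y\|_r/a\big).
\]
The choice $r=2$ gives the bound $CU$. If $\|y\|_p\le\rho$ then $\|y\|_1^2\le L$, and for $p>1$ the choice $r=p$ gives the further bound $q\ln3$.
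\end{proof}

\subsection{Approximation and counting estimates}\label{sec:sweep}
Fix row vectors $Z_j$ with $\|Z_j\|_\infty\le K$, indexed by a finite ordered set $\J$. Let $y=a\sum w_vv\in\B(a,d)$. We keep a probability vector $\pi$ on $V$, the \emph{state}, which starts at $\pi^0$. Its \emph{prediction} at $j$ is $a\sum_v\pi_vZ_jv$.

A \emph{sweep} of $S\subset\J$ with tolerance $\tau$ visits the indices of $S$ in order. As long as the prediction at $j$ differs from $Z_jy$ by more than $\tau$, we make a \emph{correction}: we choose $\omega\in\{\pm1,\pm\ii\}$ with $\re\big(\omega(Z_jy-\text{prediction})\big)>\tau/2$, multiply $\pi_v$ by
\[
\exp\Big(\frac{\tau}{2K^2a}\re(\omega Z_jv)\Big),
\]
and renormalize. When the error is at most $\tau$ we accept the prediction and move on. The state is carried over from one sweep to the next. If the $Z_j$ and $y$ are real, so are all predictions.

The \emph{record} of a sweep is the word that has the letter $\omega$ for each correction and a fifth letter for each acceptance. Given the rows, the initial state and the parameters, the record determines the accepted predictions and the final state, without reference to $y$. For $0<\nu\le1/2$, the \emph{price at rate $\nu$} of a record with $n$ corrections is
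\[
n\ln(4/\nu)+2\nu|S| .
\]

\begin{lemma}\label{lem:sweep}
If successive sweeps with tolerances $\tau^{(r)}$ make $n_r$ corrections, then $\sum_rn_r(\tau^{(r)})^2\le8K^2a^2d$. For fixed $S$, the sum of $\e^{-\mathrm{price}}$ over all words that end with their $|S|$-th acceptance is at most $1$.
\end{lemma}
\begin{proof}
Consider a correction, and put $\chi_v=\re(\omega Z_jv)/K\in[-1,1]$ and $\theta=\tau/(2Ka)$. Then $\E_w\chi-\E_\pi\chi>\theta$. By Hoeffding's lemma, $\KL(w\|\pi)$ changes by
\[
-\theta\,\E_w\chi+\ln\E_\pi\e^{\theta\chi}\le-\theta^2+\theta^2/2=-\tau^2/(8K^2a^2).
\]
It starts at a value at most $d$ and stays nonnegative, which proves the first claim. For the second, draw letters independently, each $\omega$ with probability $\nu/4$, until there are $|S|$ acceptances. A given word appears with probability $(\nu/4)^n(1-\nu)^{|S|}\ge\e^{-\mathrm{price}}$.
\end{proof}

Next we construct \emph{level sets}. Let $h\in\B(a,d)$, $f_j=Z_jh$, $0<\eta\le1/8$ and $\tau_r=2^{-r}Ka$. In round $r=1,2,\dots$ we sweep all of $\J$ with tolerance $\eta\tau_r$. Let $S_r$ consist of the indices outside $S_1\cup\dots\cup S_{r-1}$ whose accepted prediction in this round has modulus greater than $\tau_r$, and call that prediction $\hat f_j$. Since $|f_j|\le\tau_0$, we have
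\begin{equation}\label{eq:level}
\begin{aligned}
&|f_j|\le(1+\eta)\tau_r&&\text{for }j\notin S_1\cup\dots\cup S_r,\\
&\tau_r<|\hat f_j|\le3\tau_r,\quad|f_j-\hat f_j|\le\eta\tau_r&&\text{for }j\in S_r .
\end{aligned}
\end{equation}
In particular the sets $S_r$ partition the support of $f$.

\section{Null entropy and low entropy isometry theorems}\label{sec:main}
The results of this section rest on the next lemma, whose proof comes at the end of the section. The point of part (b) is that no logarithm multiplies $a'^2d'$.

\begin{lemma}\label{lem:key}
Let $A$ be a random sampling matrix with bound $K$. Let $a,d,a',d'\ge1$, $0<\eta\le1/8$, $\lambda\ge\eta$ and $u\ge0$. Each of the following holds with probability at least $1-\e^{-u}$.

\textup{(a)} For all $h\in\B(a,d)$,
\[
\|Ah\|_2^2\le(1+C\eta)\e^\lambda m\|h\|_2^2+C\eta m+C_\eta K^2a^2\Big(d+\frac{d\ln(2Ka)+u}{\lambda}\Big).
\]

\textup{(b)} For all $h\in\B(a,d)$ with $\|h\|_2\le1$ and all $t\in\B(a',d')$,
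\begin{multline*}
\|A(h+t)\|_2^2\ge m\|h\|_2^2-C\eta\big(m+\|Ah\|_2^2\big)-C\eta^{-2}m\|t\|_2^2\\
-C_\eta K^2\big(a^2d\ln(2Ka)+a^2u+a'^2d'\big).
\end{multline*}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $1\le p\le p_0<2$ and $0<\delta,\epsilon<1$. There is $C_1=C_1(\delta,p_0)$ such that the following holds for every random sampling matrix $A$ with bound $K$.

\textup{(a)} With probability at least $1-\epsilon$ we have $\mu_-^2\ge1-\delta$, and hence the null entropy property, provided that
\[
m\ge C_1K^2\big(G+sU\ln(2K^2s)+s\ln(1/\epsilon)\big).
\]

\textup{(b)} With probability at least $1-\epsilon$, $A/\sqrt m$ has the low entropy isometry property with constant $\delta$, provided that
\[
m\ge C_1K^2\Big(G\,\frac{\ln(2K^2N)}{U}+sU\ln(2K^2s)+L\ln(1/\epsilon)\Big).
\]
\end{theorem}
\begin{proof}
Take $\eta$ small depending on $\delta$, and $\Gamma=\Gamma(\eta,p_0)\ge1$ with $\Gamma^{-(1-\beta)}\le\eta^3$. We use lemma \ref{lem:key} at most five times, with $u=\ln(5/\epsilon)$. The constants implied by $\lesssim$ depend on $\eta$ and $p_0$. Let $x$ be any unit vector with $\Ent_p(x)\le s$.

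(a) Put $h=x^{[\Gamma s]}$ and $t=x-h$. By \eqref{eq:cut} and lemma \ref{lem:B},
\[
h\in\B(2\sqrt{\Gamma s},CU),\qquad t\in\B(2\sqrt L,C\min(q,U)),\qquad\|t\|_2^2\le\eta^3 .
\]
For large $C_1$, lemma \ref{lem:key}(a) with $\lambda=\eta$ gives $\|Ah\|_2^2\le(1+C\eta)m$. Lemma \ref{lem:key}(b) then gives $\|Ax\|_2^2\ge(1-C\eta)m$.

(b) As $U\lesssim\ln(2K^2N)$ and $s\le L$, the lower estimate follows from (a). Put $U_1=U/(2+2b)$, $U_2=U/2$ and $k_i=\Gamma s\e^{U_i}$, and split $x$ into
\[
h=x^{[k_1]},\qquad t_1=x^{[k_2]}-x^{[k_1]},\qquad t_2=x-x^{[k_2]}.
\]
Since $\beta U_1\le1/2$ we have $\|h\|_1^2\le2\Gamma s$, so again $\|Ah\|_2^2\le(1+C\eta)m$. Moreover $t_i\in\B(a_i,d_i)$, where
\[
a_1^2=4\Gamma s\e^{b/2},\quad d_1=CU,\qquad a_2^2=4L,\quad d_2=C\min(q,U).
\]
Apply lemma \ref{lem:key}(a) to $t_i$ with $\lambda_i=1+(1-\beta)U_i$. By \eqref{eq:cut}, $\e^{\lambda_i}\|t_i\|_2^2\le\e\eta^3$. We also have $a_i^2\lesssim L$ and $\ln(2Ka_i)\lesssim\ln(2K^2N)$. Therefore
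\[
a_1^2d_1\Big(1+\frac{\ln(2Ka_1)}{\lambda_1}\Big)\lesssim s\e^{b/2}(1+b)\ln(2K^2N)\lesssim G\,\frac{\ln(2K^2N)}U,
\]
by \eqref{eq:G} and $(1+b)^2\lesssim\e^{b/2}$. The same bound holds for $i=2$, because $a_2^2d_2\lesssim G$ and $\lambda_2\gtrsim U$. Hence $\|At_i\|_2^2\le C\eta m$ for large $C_1$, and $\|Ax\|_2\le(1+C\sqrt\eta)\sqrt m$.
\end{proof}

We have not tried to optimize the dependence on $\delta$ or $p_0$. The dependence on $p$, $s$ and $N$ is optimal by the next theorem, which is proved in the appendix using only real vectors.

\begin{theorem}\label{thm:low}
Let $1\le p\le p_0<2$ and $8\le s\le N$. There is $c_1=c_1(p_0)>0$ with the following properties, where $o(1)\to0$ as $N\to\infty$, uniformly in $p$, $s$ and $m$.

\textup{(a)} Every matrix with the null entropy property has at least $c_1G$ rows.

\textup{(b)} If $A$ is sampled from the Walsh matrix and $m\le c_1sU\ln s$, then $\mu_-=0$ with probability $1-o(1)$.

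\textup{(c)} If $A$ is sampled from any Hadamard or Fourier matrix and $m\le c_1G\ln N/U$, then with probability $1-o(1)$ either $\mu_-=0$ or $\mu_+^2>2$.
\end{theorem}

The two theorems give \eqref{eq:answer}, with the Walsh matrix as the extremal example. For fixed $p>1$ we have $G\asymp L$ and $sU^2\lesssim L$. If in addition $s\le N/(\ln N)^q$, then $sU\ln s\lesssim L$. This gives the following.

\begin{corollary}
Fix $1<p<2$ and $0<\delta<1$, let $s\ge8$, and sample from any Hadamard or Fourier matrix. The number of rows needed for low entropy isometry, with probability $1/2$, has order $L\ln N/U$. If $s\le N/(\ln N)^q$, the number needed for the null entropy property has order $L$, which is optimal among all matrices.
\end{corollary}

\begin{remark}
At $s=N/(\ln N)^q$ the two thresholds differ by a factor of order $\ln N/\ln\ln N$. Our proof of this gap uses that the rows are drawn with replacement, as they are in \cite{AS}.
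\end{remark}

\begin{remark}
By \eqref{eq:answer} and \eqref{eq:G}, random Walsh rows attain the order $G$ for the null entropy property exactly when $\e^b/(1+b)\gtrsim\ln s$. For $s=\sqrt N$ the change takes place already at $p-1\sim\ln\ln N/\ln N$.
\end{remark}

\begin{proof}[Proof of lemma \ref{lem:key}]
Let $D\ge2$ be an integer. For each $i\in[m]$ take $D$ independent copies of the row $X_i$. This gives rows $Z_j$ indexed by $\J=[m]\times[D]$. Select one index from each of the $m$ groups, uniformly and independently, and call the selected set $\I$. We may assume that $A$ consists of the selected rows. For every fixed $y$,
\begin{equation}\label{eq:ghost}
\sum_{j\in\I}|Z_jy|^2=\|Ay\|_2^2,\qquad\E\Big[\sum_{j\notin\I}|Z_jy|^2\,\Big|\,A\Big]=(D-1)m\|y\|_2^2 .
\end{equation}
For a real number $\vartheta$, to be chosen, consider the linear functional
\[
Q(\phi)=\vartheta\sum_{j\in\I}\phi_j-\frac{\e^\vartheta-1}{D}\sum_{j\in\J}\phi_j .
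\]
If $\phi\in[0,1]^\J$ depends only on $Z=(Z_j)$, then $\E[\e^{Q(\phi)}\mid Z]\le1$. This follows from $\e^{\vartheta y}\le1+(\e^\vartheta-1)y$ on $[0,1]$, applied in each group.

Construct the level sets $S_r$ of $f=(Z_jh)$, pricing the sweeps at the rate $\nu=\eta^2/(DK^2a^2)$. For (b) we add a second sweep to each round. It approximates $t$, has its own state, has tolerance $\eta\tau_r$, and \emph{visits only $S_r$}. We price it at the rate $\nu'=\eta^2/D$. Let $T_r\subset S_r$ be the set where the accepted prediction for $t$ has modulus at most $2\eta\tau_r$. Then
\begin{equation}\label{eq:T}
|Z_jt|\le3\eta\tau_r\text{ on }T_r,\qquad|Z_jt|>\eta\tau_r\text{ on }S_r\setminus T_r .
\end{equation}
For (a) there is no second sweep and $T_r=S_r$. In both cases let $F_j=|\hat f_j|^2$ on $\bigcup_rT_r$ and $F_j=0$ elsewhere.

The function $\phi^r=F\mathbf 1_{T_r}/(9\tau_r^2)$ has values in $[0,1]$. It is determined by $Z$ and the records of the first $r$ rounds, whose total price we call $P_r$. Any formal sequence of records can be replayed in the same way, and defines a function $\phi^r$ which we truncate at $1$. Summing over all such sequences, put
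\[
\Xi=\sum_{r\ge1}2^{-r}\sum_{\text{records}}\e^{-P_r+Q(\phi^r)} .
\]
This variable does not depend on $h$ or $t$, and $\E\,\Xi\le1$ by lemma \ref{lem:sweep}. For all $h$, $t$ and $r$ we have $Q(\phi^r)\le P_r+r+\ln(1+\Xi)$.

Multiply this by $9\tau_r^2$ and sum over $r$. Note that $\sum_r\tau_r^2P_r=\frac43\sum_r\tau_r^2(P_r-P_{r-1})$, with $P_0=0$. We bound the corrections by lemma \ref{lem:sweep}, and the acceptances by $\sum_r\tau_r^2|\J|\le K^2a^2Dm$ and $\sum_r\tau_r^2|S_r|\le2\|f\|_2^2$. The result is $Q(F)\le E$ in case (a) and $Q(F)\le E+E'$ in case (b), where
\begin{align*}
E&=C_\eta K^2a^2\big(d\ln(2DKa)+\ln(1+\Xi)\big)+C\eta^2m,\\
E'&=C_\eta K^2a'^2d'\ln(2D)+C\eta^2D^{-1}\|f\|_2^2 .
\end{align*}
With probability at least $1-\e^{-u}$, the matrix $A$ satisfies $\E[\Xi\mid A]\le\e^u$, and then $\E[\ln(1+\Xi)\mid A]\le u+1$. Fix such an $A$, and then any $h$ and $t$.

(a) Take $\vartheta=\lambda$ and $D=\lceil\e^\lambda/\eta\rceil$. Since $(\e^\lambda-1)/D\le\lambda\e^\lambda/D\le\lambda\eta$,
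\[
(1-\eta)\sum_{j\in\I}F_j\le\frac{\e^\lambda}D\sum_{j\notin\I}F_j+\frac E\lambda .
\]
By \eqref{eq:level}, $(1-\eta)^2F_j\le|f_j|^2\le(1+\eta)^2F_j$ for all $j$. Insert this, take the expectation given $A$, and use \eqref{eq:ghost} and $\ln D\le\lambda+\ln(2/\eta)$. This gives (a).

(b) Take $\vartheta=-\eta$ and $D=\lceil1/\eta\rceil$. Then
\[
\sum_{j\in\I}F_j\ge\frac{1-\eta}D\sum_{j\notin\I}F_j-\frac{E+E'}\eta .
\]
By \eqref{eq:level} and \eqref{eq:T}, for all $j$,
\[
|Z_j(h+t)|^2\ge(1-4\eta)^2F_j,\qquad F_j\ge(1+\eta)^{-2}|f_j|^2-9\eta^{-2}|Z_jt|^2 .
\]
Use the first inequality on $\I$ and the second outside $\I$, and take the expectation given $A$. By \eqref{eq:ghost} we have $\E[D^{-1}\|f\|_2^2\mid A]\le\|Ah\|_2^2+m$, and (b) follows.
\end{proof}

\section{The exact constant}\label{sec:const}
In this section $1<p<2$ is fixed. Vectors are taken over $\F=\R$ if $H$ is a real Hadamard matrix, and over $\F=\C$ if $H$ is the Fourier matrix. Let $\zeta$ be a standard Gaussian variable in $\F$, with $\E|\zeta|^2=1$, and put
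\[
\gamma_q=(\E|\zeta|^q)^{1/q},\qquad\sigma=(s^{1-p/2}-1)^{1/p}=(\rho^p-1)^{1/p},\qquad m_*=\gamma_q^2N^{2/q}\sigma^2 .
\]

It is convenient to begin with independent selectors $\xi_1,\dots,\xi_N\in\{0,1\}$ of mean $\theta$. Let $A'$ consist of the rows $H_j$ with $\xi_j=1$, let $\bar m=\theta N$, and for $f\in\F^N$ put
\[
W_i(f)=\bar m^{-1/2}\sum_j(\xi_j-\theta)f_j\overline{H_{ji}} .
\]
Again we state the technical lemma first and prove it last.

\begin{lemma}\label{lem:clt}
Suppose that $k\ge1$ and $\Delta=k/\bar m+\theta\to0$ as $N\to\infty$. Let $\psi:\F\to\R$ be convex and $1$-Lipschitz; it may depend on $N$. With probability tending to $1$,
\[
\frac1N\sum_i\psi(W_i(Hh))\le\E\psi(\zeta)+C\Delta^{1/6}\ln^2N
\]
for all $h\in\F^N$ with $\|h\|_2\le1$, $\|h\|_1^2\le k$ and $\|A'h\|_2^2\le2\bar m$.
\end{lemma}

\begin{theorem}\label{thm:const}
For each $1<p<2$ there is $B=B(p)$ with the following property. Let $A$ be sampled from $H$. Suppose that $N\to\infty$, $2\le s\le N/(\ln N)^B$ and $m/m_*\to\alpha\in(0,\infty)$. Then
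\[
\mu_-\longrightarrow\max(0,1-\alpha^{-1/2})\quad\text{in probability}.
\]
The probability of the null entropy property tends to $1$ if $\alpha>1$ and to $0$ if $\alpha<1$.
\end{theorem}
\begin{proof}
Implied constants may depend on $p$ and $\alpha$. As $s\ge2$, we have $\sigma\asymp\rho$ and $m\asymp L$. In particular $m\to\infty$ and $m/N\to0$. All statements below hold with probability tending to $1$.

\emph{Lower bound for $\mu_-$.} Make a Poisson number of draws, with mean $m-m^{2/3}$, and delete the repetitions. This couples $A$ with a submatrix $A'$ of the above kind, with $\bar m\sim m$. The $N$ rows $\theta^{-1/2}\xi_jH_j$ form a random sampling matrix with $K^2=1/\theta$. Apply lemma \ref{lem:key} to it with $\lambda=\eta$, $t=0$, $d=\ln4N$ and $u=\ln N$, and let $\eta\to0$ slowly. We obtain, uniformly,
\begin{equation}\label{eq:rip}
\|A'y\|_2^2=m\big(\|y\|_2^2+o(1)\big)\quad\text{if }\|y\|_2\le1,\ \|y\|_1^2\le L/\ln^3N .
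\end{equation}

Put $k=s\ln N$ and $k'=N/(\ln N)^{3/\beta}$, so that $k\le k'$ for large $B$. Split a unit vector $x$ with $\|x\|_p\le\rho$ as $x=h+y+t$, where $h=x^{[k]}$ and $h+y=x^{[k']}$. By \eqref{eq:cut} and \eqref{eq:rip}, uniformly in $x$,
\[
\|h\|_1^2\le k,\quad\|h\|_2\to1,\quad\|A'h\|_2\sim\sqrt m,\quad\|A'y\|_2=o(\sqrt m).
\]
Also $\|t\|_p^p\le\rho^p-\|h\|_2^p=(1+o(1))\sigma^p$. So the numbers $z_i=N^{1/p}|t_i|/\sigma$ satisfy
\[
\frac1N\sum_iz_i^p\le1+o(1),\qquad z_i\le\Lambda:=\frac\rho\sigma(\ln N)^{3/(\beta p)} .
\]
The function $\psi(w)=\max_{0\le z\le\Lambda}(z|w|/\gamma_q-z^p/p)$ is convex and $\Lambda$-Lipschitz, and $\E\psi(\zeta)\le1/q$ by Young's inequality. We have $\Delta\lesssim(s/N)^\beta\ln N+(s/N)^{1-\beta}$, so $\Lambda\Delta^{1/6}\ln^2N\to0$ for large $B$. Lemma \ref{lem:clt}, applied to $\psi/\Lambda$, gives
\[
\frac1{\gamma_qN}\sum_iz_i|W_i(Hh)|\le\frac1N\sum_i\Big(\frac{z_i^p}p+\psi(W_i(Hh))\Big)\le1+o(1).
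\]
Since $h$ and $t$ have disjoint supports, $Hh\perp Ht$. Hence
\[
|\langle A'h,A't\rangle|=\sqrt{\bar m}\,\Big|\sum_iW_i(Hh)\bar t_i\Big|\le(1+o(1))\sqrt m\,\gamma_qN^{1/q}\sigma=(1+o(1))\sqrt{mm_*}.
\]
Projecting $A'x$ on the direction of $A'h$, we get $\|Ax\|_2\ge\|A'x\|_2\ge\sqrt m-\sqrt{m_*}-o(\sqrt m)$.

\emph{Upper bound for $\mu_-$.} After changing the signs of some rows, we may assume that the first column of $H$ consists of ones. The other columns then have mean zero. Fix $\eps>0$. By approximating $w|w|^{q-2}/\gamma_q^q$, choose a smooth $\varphi:\F\to\F$ of compact support with
\[
\E\,\bar\zeta\varphi(\zeta)=1,\qquad(\E|\varphi(\zeta)|^p)^{1/p}\le(1+\eps)/\gamma_q .
\]
With $A=(X_{ji})$, define $t_1=0$ and, for $i\ge2$,
\[
Y_i=\frac1{\sqrt m}\sum_j\overline{X_{ji}},\qquad t_i=\frac{\sqrt m}N\varphi(Y_i).
\]
For all but $O(N)$ pairs $(i,l)$, the vector $(Y_i,Y_l)$ has the covariance of two independent copies of $\zeta$. In the Fourier case the exceptions are the pairs where the frequencies agree up to sign, or one of them is $N/2$. By proposition \ref{prop:clt},
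\begin{equation}\label{eq:lln}
\frac1N\sum_{i\ge2}\chi(Y_i)\to\E\chi(\zeta)\text{ in }L^2\quad\text{for every bounded Lipschitz }\chi .
\end{equation}
In particular $\|t\|_p\le(1+2\eps)\sqrt\alpha\,\sigma$. Clearly $\|t\|_2=O(\sqrt{m/N})\to0$.

Let $Y_i^j=Y_i-\overline{X_{ji}}/\sqrt m$, which is independent of the $j$-th row. Let $\partial,\bar\partial$ be the Wirtinger derivatives; in the real case read $\partial\varphi=\varphi'$ and $\bar\partial\varphi=0$. Taylor's formula gives
\[
(At)_j=\frac{\sqrt m}N\sum_{i\ge2}X_{ji}\varphi(Y_i^j)+\frac1N\sum_{i\ge2}\partial\varphi(Y_i^j)+\frac1N\sum_{i\ge2}X_{ji}^2\bar\partial\varphi(Y_i^j)+O(m^{-1/2}).
\]
Conditioning on the other rows, we see by orthogonality that the first term has second moment $O(m/N)$. The third has second moment $O(1/N)$, since doubling of frequencies is at most two-to-one. By \eqref{eq:lln} and Gaussian integration by parts, the second tends in $L^2$ to $\E\,\partial\varphi(\zeta)=\E\,\bar\zeta\varphi(\zeta)=1$. Thus
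\[
\|A(\be_1-t)\|_2=o(\sqrt m).
\]

If $\alpha\ge1$, let $x=\be_1-\kappa t$ with $\kappa=\alpha^{-1/2}/(1+2\eps)$. Then $\|x\|_p^p\le1+\sigma^p=\rho^p$ and $\|x\|_2\ge1$. So $\mu_-\le1-\kappa+o(1)$, and $\eps$ was arbitrary.

If $\alpha<1$, take $\eps$ so small that $(1+2\eps)\sqrt\alpha<1$. Then $\|\be_1-t\|_p\le(1-c')\rho$ for some fixed $c'>0$. Any two rows of $A$ are equal or orthogonal, so the nonzero singular values of $A$ are at least $\sqrt N$. Hence there is $z$ with $Az=A(\be_1-t)$ and $\|z\|_2=o(\sqrt{m/N})$. It satisfies $\|z\|_p\le N^{1/p-1/2}\|z\|_2=o(\rho)$. The vector $\be_1-t-z$ lies in $\ker A$, its Euclidean norm tends to $1$, and its $\ell^p$-entropy is less than $s$.
\end{proof}

\begin{table}[h!]
\caption{The constant $\gamma_q^2$, rounded, for some values of $p$.}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$&$3/2$&$4/3$&$6/5$&$10/9$\\\hline
Hadamard, real vectors&1.366&1.732&2.466&3.936\\\hline
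Fourier, complex vectors&1.209&1.414&1.817&2.605\\\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
In the real case $\sqrt{m_*}$ is asymptotically the Gaussian width of the set of unit vectors with $\Ent_p(x)\le s$. Indeed, for a standard Gaussian vector $g$ we have $\langle g,x\rangle\le\sqrt k\|g\|_\infty+(1+o(1))\sigma\|g\|_q$ with $k=s\ln N$. The first term is negligible, and the second is asymptotically attained by vectors $\be_1+t$ with $\|t\|_p=\sigma$. So the limit in theorem \ref{thm:const} is exactly Gordon's bound \cite{Go}.
\end{remark}

\begin{proof}[Proof of lemma \ref{lem:clt}]
By orthogonality of the rows of $H$,
\begin{equation}\label{eq:W}
\Big(\frac1N\sum_i|W_i(f)|\Big)^2\le\frac1N\sum_i|W_i(f)|^2=\frac1{\bar m}\sum_j(\xi_j-\theta)^2|f_j|^2 .
\end{equation}
Construct the level sets of $f=Hh$ on the $N$ fixed rows of $H$, with $K=1$, $a=2\sqrt k$, $d=\ln4N$ and $\eta=\Delta^{1/4}$. Stop at the first $J$ with $\tau_J\le\eta$, so that $J\le C\ln N$. Put $g^r=\hat f\mathbf 1_{S_r}$ and $g=g^1+\dots+g^J$. By lemma \ref{lem:sweep} with rate $1/N$, the tuple $(g^1,\dots,g^r)$ belongs to a deterministic family of cardinality at most
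\begin{equation}\label{eq:count}
\exp\big(C4^r\eta^{-2}\ln^2N\big).
\end{equation}
By \eqref{eq:level}, $|f_j-g_j|\le2\eta(|f_j|+1)$ and $\|g\|_2^2\le(1-\eta)^{-2}N$. With probability tending to $1$ we have $\sum\xi_j\le2\bar m$. Since $\|A'h\|_2^2\le2\bar m$, \eqref{eq:W} then gives $N^{-1}\sum_i|W_i(f-g)|\le C\eta$. So it is enough to treat $g$.

We exchange the levels for Gaussian noise one at a time. For $0\le r\le J$ put
\[
v_r=(1-\eta)^{-2}-\frac1N\sum_{l\le r}\|g^l\|_2^2\ge0,\qquad\Psi_r=\frac1N\sum_i\E_\zeta\,\psi\Big(\sum_{l\le r}W_i(g^l)+\sqrt{v_r}\,\zeta\Big).
\]
Then $\Psi_0\le\E\psi(\zeta)+C\eta$, and $\Psi_J\ge N^{-1}\sum_i\psi(W_i(g))$ by Jensen's inequality.

Fix a tuple $(g^1,\dots,g^r)$ that arises from some $h$, and condition on the selectors outside $S_r$. The level sets are disjoint, so this fixes $W_i(g^l)$ for $l<r$, and hence $\Psi_{r-1}$. Each $W_i(g^r)$ is a sum of independent centred terms of modulus at most $C\Delta^{1/2}$. Because $|H_{ji}|=1$, its variance is $(1-\theta)(v_{r-1}-v_r)$ for every $i$. In the Fourier case Parseval's identity also gives
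\[
\sum_i\big|\E\,W_i(g^r)^2\big|^2\le\frac2N\sum_j|g_j^r|^4\le Ck\le C\Delta N .
\]
Compare $W_i(g^r)$ with $\sqrt{v_{r-1}-v_r}\,\zeta'$ by proposition \ref{prop:clt}, where $\zeta'$ is an independent copy of $\zeta$, and average over $i$. This shows that the conditional mean of $\Psi_r$ is at most $\Psi_{r-1}+C\Delta^{1/6}$.

As a function of $(\xi_j)_{j\in S_r}$, $\Psi_r$ is convex. By the orthogonality used in \eqref{eq:W}, its Lipschitz constant is at most $3\tau_r/\sqrt{\bar m}\le6\cdot2^{-r}\Delta^{1/2}$. Apply proposition \ref{prop:conc} with $y=C2^r\eta^{-1}\ln N$, and take a union bound using \eqref{eq:count}. With probability at least $1-1/N$, for all $r\le J$ and all tuples,
\[
\Psi_r\le\Psi_{r-1}+C\Delta^{1/6}+C\Delta^{1/4}\ln N .
\]
Summing over $r$ completes the proof.
\end{proof}

\section{Appendix}
Constants in the appendix may depend on $p_0$.

\subsection{Proof of theorem \ref{thm:low}(a)}
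For fixed $p$ the order $G$ corresponds to the classical estimates of Gelfand widths \cite{Gl,GG}. We need uniformity in $p$, and obtain it from a product version of Alon's rank argument \cite{Al}.

By separating real and imaginary parts, which doubles $m$, we may assume that $A$ is real. Any $\lfloor s\rfloor$ columns are independent, so $m\ge\lfloor s\rfloor$. Nonzero vectors in the kernel have $\Ent_1>s$, which by the Cauchy--Schwarz inequality gives the null space property of order $2k_0$, $k_0=\lfloor s/8\rfloor$. By \cite[Lemma 2.4]{FPRU}, recovery of all $2k_0$-sparse vectors by $\ell^1$-minimization requires $m\ge k_0\ln(N/4k_0)/\ln9$. Together these bounds give $m\ge csU$. This settles the case where $(N/s)^\beta$ is bounded, so assume that it exceeds a large constant. In particular $q<\infty$.

Put $k=\lfloor s/2\rfloor$, $n=\lfloor N/k\rfloor\ge N/s$ and $r=\lfloor q/2\rfloor\ge1$. Fix disjoint blocks $B_1,\dots,B_k\subset[N]$ of size $n$. Let $S$ and $T$ range over the $n^k$ sets formed by taking one element from each block. For $x\in\ker A$,
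\[
\|x_S\|_p\le k^{1/p-1/2}\|x\|_2\le2^{-(1-\beta)/2}\|x\|_p,\quad\text{hence}\quad\Big|\sum_{i\in S}x_i\Big|\le Ck^{1/q}\|x_{S^c}\|_p .
\]
By the Hahn--Banach theorem there is $y^S$ in the row space of $A$ with $y^S=1$ on $S$ and $\|y^S\|_q\le Ck^{1/q}$.

Consider the matrix $M_{S,T}=\prod_{i\in T}(y_i^S)^r$. Its diagonal entries are $1$. By the inequality of arithmetic and geometric means and H\"older's inequality,
\[
\sum_TM_{S,T}^2=\prod_{l=1}^k\sum_{i\in B_l}|y_i^S|^{2r}\le\big(C^{2r}n^{1-r\beta}\big)^k .
\]
Each column of $M$ lists the values at the points $y^S$ of a polynomial of degree $rk$ on the row space. Therefore
\[
\Big(\frac{n^\beta}{C^2}\Big)^{rk}\le\frac{(\tr M)^2}{\sum_{S,T}M_{S,T}^2}\le\rank M\le\binom{m+rk}{rk}\le\Big(\e+\frac{\e m}{rk}\Big)^{rk}.
\]
As $n^\beta$ is large, $m\ge crkn^\beta\ge cqL\ge cG$.\qed

\subsection{Proof of theorem \ref{thm:low}(b)}
We follow the second moment argument of \cite{BLLMR}. With independent draws it works in the whole range of $s$.

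Let $N=2^n$, $\kappa=\lfloor\log_2s\rfloor\ge3$, $\kappa'=n-\kappa+1\ge U$ and $\theta=2^{-\kappa}$. The indicator of an affine subspace of $\F_2^n$ of codimension $\kappa$ equals $Hx$ for a $2^\kappa$-sparse vector $x$. So it is enough to show that the number $Y$ of such subspaces missed by the sample is positive. By assumption $m\theta\le c_2\kappa\kappa'$, with $c_2$ as small as we wish.

For two independent uniformly chosen subspaces $E,E'$ of this kind,
\[
\frac{\E Y^2}{(\E Y)^2}=\E_{E,E'}\Big(1+\frac{|E\cap E'|/N-\theta^2}{(1-\theta)^2}\Big)^m .
\]
The integrand exceeds $1$ only if $|E\cap E'|=2^{-i}|E|$ with $0\le i<\min(\kappa,\kappa')$. It is then at most $\e^{y_i}$, where $y_i=2c_2\kappa\kappa'2^{-i}$.

We may take $E'$ to be the zero set of a random affine map $\F_2^n\to\F_2^\kappa$, conditioned on being onto, an event of probability at least $1/4$. Before conditioning, the restriction of the map to $E$ is a uniform $\kappa\times\kappa'$ matrix. For the above intersection this matrix must have rank $i$. There are at most $4\cdot2^{i(\kappa-i)}$ possible column spaces, so the probability of that intersection is at most $16\cdot2^{-Q_i}$, where
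\[
Q_i=(\kappa-i)(\kappa'-i)\ge\kappa\kappa'/(i+1)^2 .
\]
For small $c_2$ we have $y_i\le Q_i/4$, and so
\[
\frac{\operatorname{Var}Y}{(\E Y)^2}\le16\sum_i2^{-Q_i}(\e^{y_i}-1)\le16\sum_i2^{-Q_i/2}\min(1,y_i).
\]
There are at most $n$ terms, and $n\le\kappa\kappa'\le n^2$. If $i+1\le n^{1/4}$ then $Q_i\ge\sqrt n$, and otherwise $y_i\le Cn^22^{-n^{1/4}}$. The sum therefore tends to $0$, and Chebyshev's inequality finishes the proof.\qed

\subsection{Proof of theorem \ref{thm:low}(c)}
Let $c_0$ be the constant obtained in the proof of (a). If $m<c_0G$ then $\mu_-=0$, so assume $m\ge c_0G$. Put $R=\lceil C_2m/G\rceil$, with $C_2$ to be chosen, and $l=\lceil\min(q,U)/2\rceil$. Then $R\le C_3m/G\le C_3c_1\ln N/U$, where $C_3=C_2+1/c_0$.

Form $R$ disjoint groups of $\lfloor m/R\rfloor$ draws. Since $G\ge s$ and $G\to\infty$ by \eqref{eq:G}, each group has at least $s/(2C_3)$ draws for large $N$. A given row of $H$ therefore appears in a given group with probability at least $\e^{-C_4U}$, where $C_4$ depends on $C_3$. For small $c_1$ it appears in every group with probability at least $\e^{-C_4UR}\ge N^{-1/2}$. For two different rows these events are negatively correlated, as $1-2/N\le(1-1/N)^2$. By Chebyshev's inequality, with probability $1-o(1)$ there are $l$ rows that have each been drawn at least $R$ times.

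Divide the unit circle into six equal arcs. By the pigeonhole principle there is $I\subset\{2,\dots,N\}$ with
\[
|I|\ge(N-1)6^{-l}\ge cN\e^{-\min(q,U)}
\]
on which each of these $l$ rows stays within one arc. Let $t$ be the positive multiple of $\mathbf 1_I$ with $\|t\|_p^p=\rho^p-1\ge c\rho^p$. Then
\[
\|t\|_1^2=|I|^\beta\|t\|_p^2\ge cL,\qquad\|t\|_2^2\le(s/|I|)^{1-\beta}\le C,
\]
and $\|At\|_2^2\ge\frac34lR\|t\|_1^2\ge cC_2m$, with $c$ and $C$ independent of $C_2$. Both vectors $\be_1\pm t$ have $\ell^p$-entropy at most $s$ and bounded Euclidean norm, and one of them satisfies $\|A(\be_1\pm t)\|_2\ge\|At\|_2$. Choosing first $C_2$ large and then $c_1$ small gives $\mu_+^2>2$.\qed

\end{document}
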